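# An Exact Convergence Criterion for Synchronous Linear Coordinate-Descent Message Passing on a Class Beyond Walk-Summability

Claude

*Autonomous unpublished manuscript*

The linear coordinate-descent (LiCD) algorithm of Zhang and Heusdens minimizes a quadratic function with a positive-definite, unit-diagonal matrix $J=I-R$. It is known to converge at rate $\bar\rho=\rho(|R|)$ when $\bar\rho<1$, that is, when $J$ is walk-summable. We give a necessary and sufficient condition for synchronous convergence on an explicit class that strictly contains the walk-summable matrices. Within this class, LiCD converges whenever the Jacobi algorithm does, and also for some matrices on which Jacobi diverges. For walk-summable matrices of maximum degree $d\ge2$, we lower the rate to $(d-1)\bar\rho/(d-\bar\rho)$, which is best possible. On every graph, the signed condition $\rho(R)<1/2$ suffices, and no larger constant does. Finally, for normalized Gram matrices of $n$ standard gaussian vectors in $\mathbb R^q$ with $n/q\to y\in(0,1)$, the rate tends in probability to $\sqrt y$. This is the rate of the optimally tuned heavy-ball method, although $\bar\rho\to\infty$.

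## 1 Introduction

The problem studied in this letter is

$$\min_{x\in\mathbb R^n}\left(\frac12x^\top Jx-h^\top x\right),\tag{1.1}$$

with $J$ symmetric, positive definite, and scaled to have ones on its diagonal. The nonzero off-diagonal entries of $J$ define a graph $G=(V,E)$. Node $i$ must compute its component of $x^*=J^{-1}h$ while communicating only with its neighbors. We write $R=I-J$, $\bar R=[|R_{ij}|]$, and $\bar\rho=\rho(\bar R)$, where $\rho$ is the spectral radius. The matrix $J$ is called walk-summable if $\bar\rho<1$.

For the Jacobi algorithm, the convergence question has a complete answer: the rate is $\rho(R)$, so the algorithm converges exactly when $2I-J$ is positive definite (Bertsekas & Tsitsiklis, 1997). For the min-sum algorithm, walk-summability is sufficient (Malioutov, Johnson, & Willsky, 2006; Moallemi & Van Roy, 2009). Ruozzi and Tatikonda (2013) explained this condition in terms of graph covers.

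Zhang and Heusdens (2012a) introduced the linear coordinate-descent (LiCD) algorithm, whose messages are edge specific but consist of a single number. Their main theorem says that if $\bar\rho<1$ and the messages start at zero, then

$$\|\hat x^{(t)}-x^*\|\le\frac{\bar\rho^{\,t+1}}{1-\bar\rho}\|h\|.\tag{1.2}$$

Related work has obtained wider guarantees by changing the algorithm. The generalized LiCD algorithm adds feedback from the previous iteration and converges when the feedback is large enough (Zhang & Heusdens, 2012b). Ding, Maros, and Scutari (2026) combine message passing on trees with a damped Jacobi step. For LiCD itself, we know of no earlier result with a weaker hypothesis or a smaller rate than equation 1.2. That bound ignores the signs of the entries and never predicts a better rate than Jacobi's, although LiCD was much faster in the original experiments.

In this letter, we analyze the unmodified synchronous algorithm on a class of matrices that we call admissible (see definition 2). Every walk-summable matrix is admissible, and $\bar\rho$ is unbounded on the class. Theorem 1 decides convergence for every admissible matrix. When all off-diagonal entries have magnitude below $1/2$, it says that LiCD converges if and only if the matrix $\Omega$ with entries

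$$\Omega_{ii}=1+\sum_{j\ne i}\frac{2J_{ij}^2}{1-4J_{ij}^2},\qquad \Omega_{ij}=-\frac{J_{ij}}{1-4J_{ij}^2}\quad(i\ne j)\tag{1.3}$$

is positive definite. Theorem 2 determines the rate whenever it exceeds an explicit radius, and it bounds the error after finitely many iterations.

Three consequences follow. For walk-summable matrices, we obtain the exact worst-case rate in terms of $\bar\rho$ and the maximum degree (corollary 1). For general matrices, we show that $1/2$ is the largest constant $c$ for which $\rho(R)<c$ guarantees convergence (theorem 3). For large gaussian sample correlation matrices with limiting aspect ratio in $(0,1)$, we show that LiCD reaches the accelerated rate of Polyak (1964) without any parameter to tune (theorem 4).

The proofs adapt several ideas from the theory of nonbacktracking matrices. Kotani and Sunada (2000) confined the nonreal eigenvalues of the unweighted nonbacktracking matrix to a disk, and lemma 3 is an analog for LiCD. Our reduction from edges to nodes is a form of the weighted Ihara-Bass formula (Watanabe & Fukumizu, 2009). Saade, Krzakala, and Zdeborová (2014) related real nonbacktracking eigenvalues to negative eigenvalues of the Bethe Hessian. Locating real eigenvalues by means of an indefinite quadratic form is classical (Gohberg, Lancaster, & Rodman, 2005), and Mulas and Torres (2026) applied it to nonbacktracking operators. The main new ingredient here is the pair of energy inequalities in lemma 2.

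Section 2 puts the algorithm in matrix form, and section 3 proves the criterion and the rate. Section 4 establishes the threshold $1/2$ and shows that the constants in our hypotheses are sharp. Section 5 treats sample correlation matrices, and section 6 concludes.

## 2 Linear Coordinate-Descent Algorithm

This section recalls the algorithm and writes its iteration matrix as a product of two symmetric matrices.

Let $N(i)$ be the set of neighbors of $i$, let $m=|E|$, and let $d$ be the maximum degree. We assume $d\ge2$, since otherwise the algorithm is exact after one step. Put

$$r=\max_{i\ne j}|J_{ij}|<1,\qquad D=\operatorname{diag}\Big(\sum_{j\ne i}J_{ij}^2\Big)_{i\in V}.$$

We use $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $\|z\|_W^2=z^\top Wz$. The numbers of positive and of nonpositive eigenvalues of a symmetric matrix are denoted by $n_+(\cdot)$ and $n_{\le}(\cdot)$.

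**2.1 Updating Expressions.** Each directed edge $[j,i]$ carries a parameter $z_{ji}$. The synchronous update and the estimate are (Zhang & Heusdens, 2012a)

$$z_{ji}^{(t+1)}=\frac{R_{ij}^2}{1-R_{ij}^2}\Big(h_i+\sum_{u\in N(i)\setminus j}z_{ui}^{(t)}\Big)+\frac{R_{ij}}{1-R_{ij}^2}\Big(h_j+\sum_{v\in N(j)\setminus i}z_{vj}^{(t)}\Big),\tag{2.1}$$

$$\hat x_i^{(t)}=h_i+\sum_{j\in N(i)}z_{ji}^{(t)}.\tag{2.2}$$

**2.2 Matrix Form.** For $z\in\mathbb R^{2m}$, define

$$(Sz)_i=\sum_{j\in N(i)}z_{ji},\qquad (Pz)_{ji}=R_{ij}z_{ij}.$$

Then $(S^\top x)_{ji}=x_i$. The matrix $P$ is symmetric and invertible, with eigenvalues $\pm|J_{ij}|$ for each edge, and

$$SPS^\top=R,\qquad SP^2S^\top=D.\tag{2.3}$$

Set

$$Q=I-P\succ0,\qquad M=PQ^{-1},\qquad B=S^\top S-I,\qquad A=MB.$$

Both $M$ and $B$ are symmetric. Hence $A^\top B=BA$, and every $BA^k$ is symmetric. Since $M=(P+P^2)(I-P^2)^{-1}$, equations 2.1 and 2.2 become

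$$z^{(t+1)}=Az^{(t)}+MS^\top h,\qquad \hat x^{(t)}=h+Sz^{(t)}.\tag{2.4}$$

The vector $z^*=PS^\top x^*$ satisfies $h+Sz^*=x^*$ and $M(S^\top x^*-z^*)=z^*$. It is therefore a fixed point, and

$$\hat x^{(t)}-x^*=SA^t(z^{(0)}-z^*).\tag{2.5}$$

We call $\rho(A)$ the rate of the algorithm.

**2.3 Reduction to the Nodes.** For $\lambda\ne0$, let $Y(\lambda)=(1-\lambda)I+\lambda P^{-1}$, so that

$$\lambda M^{-1}-B=Y(\lambda)-S^\top S.\tag{2.6}$$

We call $\lambda$ regular if $Y(\lambda)$ is invertible, which excludes finitely many values. For regular $\lambda$, define the $n\times n$ matrix $H(\lambda)=I-SY(\lambda)^{-1}S^\top$. By equation 2.6, a regular $\lambda$ is an eigenvalue of $A$ exactly when $\det H(\lambda)=0$. Expanding $Y(\lambda)^{-1}$ and using equation 2.3 gives

$$\lambda^2H(\lambda)=\lambda^2I-\lambda R+(1-\lambda)\,SP\Big(I+\frac{1-\lambda}{\lambda}P\Big)^{-1}PS^\top.\tag{2.7}$$

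In particular, $H(1)=J$. If no $|J_{ij}|$ equals $1/2$, then $H(-1)=I+SP(I-2P)^{-1}S^\top$ is the matrix $\Omega$ of equation 1.3. For $r<1/2$, equation 2.7 yields

$$2I-J+\frac{2}{1+2r}D\ \preceq\ \Omega\ \preceq\ 2I-J+\frac{2}{1-2r}D.\tag{2.8}$$

In this case the condition $\Omega\succ0$ is weaker than the Jacobi condition $2I-J\succ0$.

## 3 Convergence of the LiCD Algorithm

We first define the admissible matrices. We then show that for such matrices all large eigenvalues of $A$ are real and can be counted exactly. The criterion and the rate follow from this count.

**3.1 Admissible Matrices.** The following device comes from the pairwise decompositions of Malioutov et al. (2006) and Moallemi and Van Roy (2009).

**Definition 1.** *A splitting of $J$ assigns a number $\pi_{ji}\in(0,1)$ to each directed edge so that $\pi_{ji}\pi_{ij}=J_{ij}^2$. Given a splitting, put*

$$\kappa_{ji}=\frac{\pi_{ji}}{1-\pi_{ji}},\qquad K=\operatorname{diag}(\kappa_{ji}),\qquad T=K^{1/2}BK^{1/2},$$

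*and let $\alpha_+=\lambda_{\max}(T)$ and $\alpha_-=-\lambda_{\min}(T)$.*

One splitting is $\pi_{ji}=|J_{ij}|$. The matrix $T$ is block diagonal. Its block $T_i$ at node $i$ has zero diagonal and off-diagonal entries $\sqrt{\kappa_{ui}\kappa_{vi}}$, $u,v\in N(i)$. Because $T$ is entrywise nonnegative, nonzero, and traceless, we have $0<\alpha_-\le\alpha_+$.

**Definition 2.** *A positive-definite matrix $J$ with unit diagonal is admissible with radius $b<1$ if one of the following holds:*

- *C1: Some splitting has $\alpha_+\alpha_-<1$, and $b=\sqrt{\alpha_+\alpha_-}$.*
- *C2: The number $\nu=\lambda_{\max}(D+rJ)$ is less than 1, and $b=\sqrt{(\nu+r)/(1+r)}$.*

For example, take a $d$-regular graph with $|J_{ij}|=r$ on every edge. Walk-summability means $r<1/d$. The splitting $\pi_{ji}=r$ gives $\alpha_-=r/(1-r)$ and $\alpha_+=(d-1)\alpha_-$, so C1 holds for all $r<1/(1+\sqrt{d-1})$. Condition C2 does not involve the degrees at all. The first lemma shows that no walk-summable matrix is lost.

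**Lemma 1.** *If $\bar\rho<1$, then some splitting satisfies $\sum_{j\in N(i)}\pi_{ji}\le\bar\rho$ for all $i$ and*

$$\alpha_+\le\alpha:=\frac{(d-1)\bar\rho}{d-\bar\rho}<\bar\rho.$$

*In particular, C1 holds.*

**Proof.** The Perron-Frobenius theorem, applied to each component of $G$, gives a positive vector $v$ with $\bar Rv\le\bar\rho v$ entrywise. Then $\pi_{ji}=|J_{ij}|v_j/v_i$ is a splitting with the stated sums. The function $\varphi(\pi)=\pi/(\alpha+(1-\alpha)\pi)$ is increasing and concave, and $\varphi(0)=0$. Hence

$$\sum_{j\in N(i)}\frac{\kappa_{ji}}{\alpha+\kappa_{ji}}=\sum_{j\in N(i)}\varphi(\pi_{ji})\le d\,\varphi(\bar\rho/d)=1.$$

The Cauchy-Schwarz inequality now gives $\big(\sum_j\sqrt{\kappa_{ji}}\,y_j\big)^2\le\sum_j(\alpha+\kappa_{ji})y_j^2$ for all $y$. This says that $T_i\preceq\alpha I$. ∎

**3.2 Location of the Eigenvalues.** Both conditions lead to an inequality of the same form.

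**Lemma 2.** *If $J$ is admissible with radius $b$, then*

$$A^\top WA\preceq b^2W+c_0B+c_1BA,\tag{3.1}$$

*where $(W,c_0,c_1)=(K^{-1},\alpha_+-\alpha_-,0)$ under C1 and $(W,c_0,c_1)=(Q,\nu-r,r)$ under C2. In both cases $c_0\ge0$. Under C1, we also have $\|Az\|_W\le\alpha_+\|z\|_W$ for all $z$. Under C2, we also have $2r\le b^2$, and hence $r<1/2$.*

**Proof.** Assume C1, and let $\Pi=\operatorname{diag}(\pi_{ji})$. Inspection of the $2\times2$ block of each edge shows that $-\Pi\preceq P\preceq\Pi$. Therefore

$$M=Q^{-1}-I\preceq(I-\Pi)^{-1}-I=K,\qquad M=P+P^2Q^{-1}\succeq-\Pi\succeq-K.$$

Thus $\|K^{-1/2}MK^{-1/2}\|\le1$, or equivalently $MK^{-1}M\preceq K$. It follows that

$$A^\top K^{-1}A\preceq BKB=K^{-1/2}T^2K^{-1/2}.$$

The bound $T^2\preceq\alpha_+^2I$ gives the norm estimate. The bound $(\alpha_+I-T)(\alpha_-I+T)\succeq0$ gives $T^2\preceq\alpha_+\alpha_-I+(\alpha_+-\alpha_-)T$, and with it equation 3.1.

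Now assume C2. For a real vector $z$, put $x=Sz$, $z'=Az$, and $v=z'-z$. The definition of $A$ gives

$$PS^\top x=Pz+Qz'.\tag{3.2}$$

In an orthonormal eigenbasis of $P$, apply to each coordinate of equation 3.2 the scalar identity

$$(pa+(1-p)a')^2=pa^2+(1-p)a'^2-p(1-p)(a'-a)^2.$$

Sum over the coordinates, once directly and once after division by $p$. Using equation 2.3 and $z'^\top M^{-1}z'=z^\top BAz$, we obtain

$$x^\top Dx=z^\top Pz+z'^\top Qz'-v^\top PQv,\tag{3.3}$$

$$x^\top Rx=\|z\|^2+z^\top BAz-v^\top Qv.\tag{3.4}$$

Also $\|x\|^2=\|z\|^2+z^\top Bz$. Substituting these three identities into $x^\top(D+rJ)x\le\nu\|x\|^2$ gives

$$z'^\top Qz'+v^\top(rI-P)Qv\le z^\top(\nu I-P)z+(\nu-r)z^\top Bz+r\,z^\top BAz.$$

The matrix $(rI-P)Q$ is positive semidefinite. Moreover, $\nu I-P\preceq b^2Q$, because $(\nu-p)/(1-p)$ is decreasing on $[-r,r]$. This proves equation 3.1.

Finally, take an edge with $|J_{ij}|=r$. There is a unit vector $x$ supported on $\{i,j\}$ with $x^\top Jx=1+r$, and it has $x^\top Dx\ge r^2$. Hence $\nu\ge r+2r^2$, which gives $c_0\ge0$ and $b^2\ge2r$. ∎

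The matrix $B$ is indefinite, so equation 3.1 is not a contraction estimate. It does, however, restrict the eigenvalues outside the disk of radius $b$. We write $z^{\mathsf H}$ for the conjugate transpose.

**Lemma 3.** *Let $J$ be admissible with radius $b$, and let $Az=\lambda z$ with $z\ne0$ and $|\lambda|>b$. Then $\lambda$ is real and $z^{\mathsf H}Bz>0$. In particular, $Sz\ne0$.*

**Proof.** Equation 3.1 gives

$$0<(|\lambda|^2-b^2)\,z^{\mathsf H}Wz\le(c_0+c_1\lambda)\,z^{\mathsf H}Bz.$$

Thus the real number $z^{\mathsf H}Bz$ is nonzero. Since $\lambda z^{\mathsf H}Bz=z^{\mathsf H}BAz$ is real as well, so is $\lambda$. It remains to show that $c_0+c_1\lambda\ge0$. This is clear except under C2 with $\lambda<-b$.

In that case, choose a real eigenvector $z$ and put $x=Sz$. Equation 3.4 gives

$$x^\top Rx-\lambda\|x\|^2=(1-\lambda)\,z^\top\big(I-(1-\lambda)Q\big)z.$$

Since $b\ge b^2\ge2r$ and $r<1/2$, we have $(1-\lambda)(1-r)>(1+2r)(1-r)\ge1$. The right-hand side is therefore negative, so $\lambda>\lambda_{\min}(R)=1-\lambda_{\max}(J)\ge1-\nu/r$. This is the inequality $\nu-r+r\lambda>0$. ∎

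For real $\lambda$ with $|\lambda|>b$, let $e(\lambda)$ be the number of eigenvalues $\mu$ of $A$ with $\mu/\lambda\in[1,\infty)$, counted with geometric multiplicity. Let $k(\lambda)$ be the number of undirected edges with $(1-\lambda)|J_{ij}|>|\lambda|$.

**Lemma 4.** *Let $J$ be admissible with radius $b$, and let $\lambda$ be real with $|\lambda|>b$. Then*

$$e(\lambda)=m-n_+(\lambda M^{-1}-B).\tag{3.5}$$

*If $\lambda$ is regular, then also*

$$e(\lambda)=n_{\le}(H(\lambda))-k(\lambda).\tag{3.6}$$

**Proof.** Consider the symmetric matrices $L(s)=\lambda M^{-1}-sB$ for $0\le s\le1$. The matrix $L(0)$ has $m$ positive and $m$ negative eigenvalues. For $s>0$, the kernel of $L(s)$ is the eigenspace of $A$ for $\lambda/s$.

By Rellich's theorem, the eigenvalues and orthonormal eigenvectors of a symmetric matrix depending analytically on one real parameter can be chosen analytically (Kato, 1995, chapter II, section 6). An eigenvalue branch of $L(s)$ with unit eigenvector $z$ has derivative $-z^{\mathsf H}Bz$. By lemma 3, this derivative is negative at every zero of the branch in $(0,1]$. Hence a branch that starts negative never vanishes. A branch that starts positive vanishes at most once, and it does so exactly when it is nonpositive at $s=1$. Counting the zeros proves equation 3.5.

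Each edge contributes the eigenvalues $1-\lambda\pm|\lambda|/|J_{ij}|$ to $Y=Y(\lambda)$. The larger is always positive, so $n_+(Y)=m+k(\lambda)$. Taking the two Schur complements of

$$\begin{bmatrix}Y&S^\top\\S&I\end{bmatrix}$$

and applying Sylvester's law of inertia gives $n+n_+(Y-S^\top S)=n_+(Y)+n_+(H(\lambda))$. Together with equations 2.6 and 3.5, this proves equation 3.6. ∎

**3.3 The Convergence Criterion.** We can now state the main result.

**Theorem 1.** *For an admissible matrix $J$, the following are equivalent:*

*(a) $\rho(A)<1$, so that $\hat x^{(t)}\to x^*$ for every $h$ and every initialization.*

*(b) With $z^{(0)}=0$, the estimates $\hat x^{(t)}$ converge for every $h$.*

*(c) The symmetric matrix $M^{-1}+B$ has exactly $m$ negative eigenvalues.*

*If no $|J_{ij}|$ equals $1/2$, these hold if and only if $n_{\le}(\Omega)$ equals the number of edges with $|J_{ij}|>1/2$. In particular, if $r<1/2$, they hold if and only if $\Omega\succ0$.*

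**Proof.** Since $H(1)=J\succ0$ and $k(1)=0$, lemma 4 gives $e(1)=0$. By lemma 3, statement (a) is therefore equivalent to $e(-1)=0$. Equations 3.5 and 3.6 turn this into statement (c) and the assertions about $\Omega$. Equation 2.5 shows that (a) implies (b).

Assume (b). The set $\mathcal U=\{z\in\mathbb C^{2m}:SA^tz\to0\}$ is an $A$-invariant subspace. It contains every vector $MS^\top h$, because $\hat x^{(t+1)}-\hat x^{(t)}=SA^tMS^\top h$. An eigenvector in $\mathcal U$ with $|\lambda|\ge1$ would have $Sz=0$, contrary to lemma 3. Hence $A^tMS^\top h\to0$ for all $h$.

Suppose that $\rho(A)\ge1$. Lemma 3 provides a real eigenpair $(\lambda,z)$ with $|\lambda|\ge1$ and $h:=Sz\ne0$. Since $z^\top M^{-1}A=z^\top B=\lambda z^\top M^{-1}$, we get

$$z^\top M^{-1}A^tMS^\top h=\lambda^t\|h\|^2.$$

The right-hand side does not tend to zero, a contradiction. ∎

**3.4 The Convergence Rate.** The same count determines $\max\{b,\rho(A)\}$, and thus the rate itself whenever the rate exceeds $b$. For a splitting, put $\ell=\max_i\sum_{j\in N(i)}\kappa_{ji}$. The Cauchy-Schwarz inequality and the bound $J_{ij}^2/\kappa_{ji}\le\pi_{ij}$ give, respectively,

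$$\|Sz\|^2\le\ell\,\|z\|_{K^{-1}}^2,\qquad \|z^*\|_{K^{-1}}^2\le\Big(\max_j\sum_{i\in N(j)}\pi_{ij}\Big)\|x^*\|^2.\tag{3.7}$$

**Theorem 2.** *Let $J$ be admissible with radius $b$.*

*(a) For $\gamma>b$, we have $\rho(A)<\gamma$ if and only if*

$$n_+(\gamma M^{-1}-B)=n_+(-\gamma M^{-1}-B)=m.$$

*(b) If $\rho(R)<1$, then $\rho(A)\le\max\{b,\rho(R)\}<1$.*

*(c) If $\max\{b,\rho(A)\}\le\gamma<1$ and $z^{(0)}=0$, then*

$$\|\hat x^{(t)}-x^*\|\le C\,t\,\gamma^{t-2}\|x^*\|,\qquad t\ge2,\tag{3.8}$$

*where $C=5\max\{1,\ell\}^3$ under C1 and $C=1000$ under C2.*

**Proof.** By lemma 3, $\rho(A)<\gamma$ is equivalent to $e(\gamma)=e(-\gamma)=0$. Part (a) follows from equation 3.5.

For part (b), let $\lambda$ be real and regular with $\max\{b,\rho(R)\}<|\lambda|<1$. In equation 2.7, the matrix $\lambda^2I-\lambda R$ is positive definite. The matrix $I+\frac{1-\lambda}{\lambda}P$ has exactly $k(\lambda)$ negative eigenvalues, so the last term is positive semidefinite on a subspace of codimension at most $k(\lambda)$. Hence $n_{\le}(H(\lambda))\le k(\lambda)$, and equation 3.6 forces $e(\lambda)=0$. Letting $|\lambda|$ decrease to $\max\{b,\rho(R)\}$, with either sign of $\lambda$, proves the claim.

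Part (c) is proved in the appendix. ∎

For walk-summable matrices, we obtain the optimal replacement for the rate in equation 1.2.

**Corollary 1.** *If $\bar\rho<1$, then $\rho(A)\le\alpha=(d-1)\bar\rho/(d-\bar\rho)$, and with $z^{(0)}=0$,*

$$\|\hat x^{(t)}-x^*\|\le\frac{\bar\rho}{\sqrt{1-\bar\rho}}\,\alpha^t\,\|x^*\|,\qquad t\ge0.\tag{3.9}$$

*For every $d\ge2$ and $\bar\rho\in(0,1)$, some matrix with these parameters has $\rho(A)=\alpha$.*

**Proof.** Use the splitting of lemma 1, for which $\ell\le\bar\rho/(1-\bar\rho)$. By lemma 2, $A$ contracts the norm $\|\cdot\|_{K^{-1}}$ by the factor $\alpha$. Equations 2.5 and 3.7 then give equation 3.9. On a $d$-regular graph with $R_{ij}=\bar\rho/d$ on every edge, the all-ones vector is an eigenvector of $A$ with eigenvalue $\alpha$. ∎

**Remark 1.** The rate in equation 3.9 is always strictly smaller than that in equation 1.2. The prefactors differ, so equation 1.2 can still be the better bound for small $t$.

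## 4 Limits of Convergence for General *J*

It is natural to ask whether $\bar\rho$ can simply be replaced by $\rho(R)$ in the original hypothesis. This is possible at the cost of a factor of exactly 2.

**Theorem 3.** *(a) If $\rho(R)<1/2$, then C2 holds and $\max\{b,\rho(A)\}\le\sqrt{2\rho(R)}<1$.*

*(b) For every $\delta>0$, there is a positive-definite $J$ with unit diagonal, and a splitting of it, such that*

$$r<\tfrac12,\qquad\Omega\succ0,\qquad\rho(R)<\tfrac12+\delta,\qquad\alpha_+\alpha_-<1+\delta,\qquad\nu<1+\delta,$$

*and yet the estimates $\hat x^{(t)}$ are unbounded for $z^{(0)}=0$ and $h=(1,\ldots,1)^\top$.*

**Proof.** (a) Write $\rho=\rho(R)$. Then $r\le\rho$ and $D_{ii}=(R^2)_{ii}\le\rho^2$. Hence $\nu\le\rho+2\rho^2<1$, and

$$b^2\le\frac{\nu+\rho}{1+\rho}\le2\rho.$$

Now apply theorem 2(b).

(b) Fix $0<\eta<1/12$, and set $p=\frac12-\eta$ and $w=1+5\eta$. For large even $n$, divide the nodes into pairs. Let $R_{ij}=p$ within each pair, and let $R_{ij}=-\epsilon$ for all other $i\ne j$, where $\epsilon=w/(n-2)$.

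The eigenvalues of $R$ are $p-w$, $p+2\epsilon$, and $-p$. For large $n$, we thus have $r=p$ and $\rho(R)=\frac12+6\eta<1$. Hence $J\succ0$, and $\Omega\succ0$ by equation 2.8. Since $D=(p^2+w\epsilon)I$, we have $\nu\to p(1+w)$ as $n\to\infty$.

For the splitting $\pi_{ji}=|J_{ij}|$, each block $T_i$ has the eigenvalue $-\epsilon/(1-\epsilon)$ with multiplicity $n-3$. Its other two eigenvalues converge to those of

$$\begin{bmatrix}0&\sqrt\Delta\\\sqrt\Delta&w\end{bmatrix},\qquad\Delta=\frac{pw}{1-p}=\frac{1+3\eta-10\eta^2}{1+2\eta}>1.$$

Thus $\alpha_+\alpha_-\to\Delta$. Both $\Delta$ and $p(1+w)$ tend to 1 as $\eta\to0$. All the stated inequalities therefore hold if we take $\eta$ small and then $n$ large.

Consider the message vectors equal to $\xi_1$ on the edges within pairs and to $\xi_2/(n-2)$ on all other edges. They form an invariant plane, on which $A$ acts by

$$\xi_1'=\frac{p}{1-p}\,\xi_2,\qquad \xi_2'=-\frac{w}{1+\epsilon}\Big(\xi_1+\frac{n-3}{n-2}\,\xi_2\Big).$$

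The characteristic polynomial of this map converges to $\lambda^2+w\lambda+\Delta$. Since $w^2<4<4\Delta$, its roots are nonreal and of modulus greater than 1 for large $n$. The map is then similar to an expanding rotation through an angle that is not a multiple of $\pi$. Consequently, $\xi_1+\xi_2$ is unbounded along every nonzero orbit.

For the given $h$, the solution $x^*$ is a nonzero constant vector, so $z^*$ is a nonzero vector of the plane. On this plane, every entry of $Sz$ equals $\xi_1+\xi_2$. Equation 2.5 shows that the estimates are unbounded. ∎

**Remark 2.** By part (b), theorem 1 becomes false if the bound 1 in either C1 or C2 is replaced by a larger constant.

## 5 Application to Sample Correlation Matrices

**5.1 Problem Formulation.** Let $X$ be a $q\times n$ matrix with independent standard gaussian entries and columns $X_1,\ldots,X_n$. Put

$$J_{ij}=\frac{X_i^\top X_j}{\|X_i\|\,\|X_j\|}.\tag{5.1}$$

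This is the matrix of a least-squares problem with normalized columns. Zhang and Heusdens (2012a) used small normalized gaussian Gram matrices in their experiments.

**5.2 Convergence Results.** The following theorem identifies the rate of LiCD in high dimension.

**Theorem 4.** *Let $J$ be given by equation 5.1, and let $n\to\infty$ with $n/q\to y\in(0,1)$. Then, in probability,*

$$\bar\rho\to\infty,\qquad\rho(R)\to y+2\sqrt y,\qquad\rho(A)\to\sqrt y.$$

*For each fixed $\gamma\in(\sqrt y,1)$, with probability tending to 1, equation 3.8 holds with $C=1000$ for $z^{(0)}=0$, all $h$, and all $t\ge2$.*

**Proof.** All limits are in probability. For fixed $i$, the entries $J_{ij}$, $j\ne i$, are independent. Each is distributed as a coordinate of a uniform unit vector in $\mathbb R^q$, so $\mathbb EJ_{ij}^2=1/q$ and $\mathbb EJ_{ij}^8\le105/q^4$. Thus $D_{ii}$ has mean $(n-1)/q$ and fourth central moment $O(n^{-2})$. Likewise, $\|X_i\|^2/q$ has mean 1 and fourth central moment $O(n^{-2})$. Markov's inequality and a union bound give

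$$r\to0,\qquad\|D-yI\|\to0,\qquad\max_i\big|\|X_i\|^2/q-1\big|\to0.$$

The smallest and largest eigenvalues of $X^\top X/q$ converge to $(1-\sqrt y)^2$ and $(1+\sqrt y)^2$ (Bai & Yin, 1993). The same therefore holds for $J$, which gives the limit of $\rho(R)$. Also $\bar\rho\ge\min_i\sum_{j\ne i}|J_{ij}|\ge\min_iD_{ii}/r\to\infty$. Finally, $\nu\to y$, so C2 holds with probability tending to 1, and $b\to\sqrt y$.

Put $F=(1+y)I-J$, so that $\|F\|\to2\sqrt y$, and write $u=1/\lambda$. Since $\|SP\|^2=\|D\|$ and $\|P\|=r$, equation 2.7 gives

$$H(1/u)=H_0(u)+o(1),\qquad H_0(u)=I-uF+yu^2I,\tag{5.2}$$

in spectral norm, uniformly on each fixed disk in the complex $u$-plane. Once $r$ is small enough, the left-hand side is analytic on that disk, with value $I$ at $u=0$.

For $\gamma\in(\sqrt y,1)$, equation 5.2 implies $\gamma^2H(\pm\gamma)\succeq\big((\gamma-\sqrt y)^2-o(1)\big)I$. Lemmas 3 and 4 then give $\rho(A)<\gamma$ with probability tending to 1, and theorem 2(c) gives the error bound.

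For the lower bound, fix $0<\gamma<\sqrt y$. For each eigenvalue $f$ of $F$, both roots of $1-fu+yu^2$ have modulus $y^{-1/2}+o(1)$, uniformly in $f$. Hence $\det H_0$ has $2n$ zeros in $|u|<1/\gamma$. Since $F$ is symmetric, $\|H_0(u)^{-1}\|$ is also bounded on $|u|=1/\gamma$ independently of $n$. By equation 5.2, every convex combination of $H_0(u)$ and $H(1/u)$ is then invertible on that circle. The argument principle shows that $\det H(1/u)$ also has $2n$ zeros inside it. None of them is at $u=0$, so $\rho(A)>\gamma$ with probability tending to 1. ∎

**Remark 3.** The polynomial $H_0$ is that of the heavy-ball iteration

$$x^{(t+1)}=x^{(t)}+(h-Jx^{(t)})+y\,(x^{(t)}-x^{(t-1)}).$$

Step size 1 and momentum $y$ are Polyak's (1964) optimal parameters for the interval $[(1-\sqrt y)^2,(1+\sqrt y)^2]$. Pedregosa and Scieur (2020) discuss the role of this iteration for such random spectra. LiCD reproduces these parameters without knowing $y$. The Jacobi algorithm, in contrast, has limiting rate greater than 1 once $y>(\sqrt2-1)^2\approx0.172$.

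## 6 Conclusion

On the admissible class, convergence of synchronous LiCD is decided by the inertia of one symmetric matrix. The class contains all walk-summable matrices, for which we found the optimal rate at each maximum degree. It also contains all matrices with $\rho(R)<1/2$, and no larger constant guarantees convergence. On large gaussian sample correlation matrices with limiting aspect ratio in $(0,1)$, the algorithm converges at the accelerated heavy-ball rate.

We have not characterized convergence for every positive-definite matrix. Theorem 3 shows that outside the admissible class, nonreal eigenvalues can cause divergence even when $\Omega\succ0$. We also leave open whether comparable results hold for asynchronous updates.

## Appendix: Proof of Theorem 2(c)

We need a bound on matrix powers. The point is that the indefinite terms in equation 3.1 telescope when the inequality is applied to differences of iterates two steps apart.

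**Lemma 5.** *Let $W\succ0$, let $\Psi$ and $\Psi A$ be symmetric, and let $0<\gamma\le1$. Suppose that $\rho(A)\le\gamma$ and $A^\top WA\preceq\gamma^2W+\Psi$. If a real vector $z$ satisfies $\|A^jz\|_W\le c$ and $|z^\top\Psi A^jz|\le c^2$ for $j=0,1,2$, then*

$$\|A^tz\|_W\le5c\,t\,\gamma^{t-2},\qquad t\ge2.$$

**Proof.** Fix $t\ge2$ and let $g=\gamma\sqrt{1+1/t}$. Define

$$y_k=g^{-k}A^kz,\qquad w_k=y_{k+2}-y_k,\qquad\psi_k=y_k^\top\Psi y_k.$$

These sequences decay geometrically, because $g>\rho(A)$. Since $A^\top\Psi=\Psi A$, we have $y_k^\top\Psi y_{k+2}=\psi_{k+1}$. The assumed inequality, applied to $w_k$, therefore reads

$$g^2\|w_{k+1}\|_W^2\le\gamma^2\|w_k\|_W^2+\psi_{k+2}-2\psi_{k+1}+\psi_k.$$

Summing over $k\ge0$ gives

$$\frac{\gamma^2}{t}\sum_{k\ge0}\|w_k\|_W^2\le g^2\|w_0\|_W^2+\psi_0-\psi_1.$$

As $\gamma^2\le g^2\le3/2$, we have $g\|w_0\|_W\le c(1+g^2)/g\le5c/(2\gamma)$ and $\psi_0-\psi_1\le2c^2/\gamma^2$. Hence $\sum_k\|w_k\|_W^2\le9c^2t/\gamma^4$.

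The vector $y_t$ is $y_0$ or $y_1$ plus at most $t/2$ distinct terms $w_k$. By the Cauchy-Schwarz inequality,

$$\|y_t\|_W\le\frac c\gamma+\frac{3ct}{\sqrt2\,\gamma^2}\le\frac{3ct}{\gamma^2}.$$

Multiplying by $g^t\le\sqrt e\,\gamma^t$ and using $3\sqrt e<5$ completes the proof. ∎

By equation 2.5, it remains to bound $\|SA^tz^*\|$ under each condition.

*Condition C1.* Let $W=K^{-1}$, $\Psi=(\alpha_+-\alpha_-)B$, and $L=\max\{1,\ell\}$. Each $T_i$ is bounded above by the rank-one matrix with entries $\sqrt{\kappa_{ui}\kappa_{vi}}$, so $\alpha_+\le L$. By lemma 2 and the definition of $T$,

$$\|Az\|_W\le L\|z\|_W,\qquad|z^\top\Psi z'|\le L^2\|z\|_W\|z'\|_W.$$

Lemma 5 thus applies to $z^*$ with $c=L^2\|z^*\|_W$. Since $\pi_{ij}\le\kappa_{ij}$, equation 3.7 gives $\|SA^tz^*\|\le5L^3t\gamma^{t-2}\|x^*\|$.

*Condition C2.* Here $r<1/2$ and $\|SP\|^2=\|D\|\le1$. Theorem 1 gives $\Omega\succ0$, so equation 2.8 implies $(1-2r)J\prec2(1-2r)I+2D$. Condition C2 says that $2rJ\prec2I-2D$. Adding the two inequalities gives $J\prec4I$, and hence $\|R\|\le3$.

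Define

$$W=2Q+B=I-2P+S^\top S,\qquad\Psi=(2\nu-2r-b^2)B+2rBA+BA^2.$$

Then $W\succ0$ and $\|Sz\|\le\|z\|_W$. Equation 3.1 and $A^\top BA=BA^2$ give $A^\top WA\preceq b^2W+\Psi$. Since $0\le\nu-r\le b^2<1$, the three coefficients in $\Psi$ have magnitude at most 1.

Introduce the auxiliary norm $|z|^2=\|z\|^2+\|Sz\|^2$. It satisfies $\|z\|_W^2\le2|z|^2$ and $|z^\top Bz'|\le|z|\,|z'|$. For $x=Sz$ and $z'=Az$, equation 3.2 gives $z'=Q^{-1}(PS^\top x-Pz)$ and $Sz'=Rx+SP(z'-z)$. Therefore

$$\|z'\|\le\|z\|+2\|x\|,\qquad\|Sz'\|\le2\|z\|+5\|x\|,$$

so $|Az|\le6|z|$. Also $|z^*|^2=\|PS^\top x^*\|^2+\|Rx^*\|^2\le10\|x^*\|^2$.

For $j\le2$, both $\|A^jz^*\|_W^2$ and $|(z^*)^\top\Psi A^jz^*|$ are consequently at most $3\cdot6^4\cdot10\,\|x^*\|^2\le200^2\|x^*\|^2$. Lemma 5 with $c=200\|x^*\|$ gives equation 3.8 with $C=1000$. ∎
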